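\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\No}{\mathsf{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\Ein}{\operatorname{Ein}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

\title{A Sharp Limit on the Accuracy of the Refined Normal\\ Approximation for Ordinary Renewal-Reward Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patch, Nazarathy and Taimre proposed approximating a renewal-reward process at time $t$ by a normal law with mean $\mathbf a t+\mathbf b$ and covariance $Ct+D$, once $t$ exceeds the time $t_0$ after which $Ct+D$ is positive definite. We ask how small the error can be for an ordinary (non-delayed) process with positive inter-renewal times and positive definite $C$.

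In every dimension, if the error over half-spaces is at most $(\log t)^{-Kt}$ for some $K>0$ and all large $t$, then $D$ is negative definite and $K\le 1/t_0$. Conversely, for every $\varepsilon>0$ we construct a process with univariate rewards whose total variation error is at most $(\log t)^{-(1-\varepsilon)t/t_0}$ for all large $t$. For these processes, omitting $D$ raises the error to order $1/t$.
\end{abstract}

\section{Introduction}

A renewal-reward process accumulates rewards over independent cycles, where the reward of a cycle may depend on its length. Let $(T_n,\mathbf X_n)$, $n\ge1$, be i.i.d.\ copies of $(T,\mathbf X)$, with $T>0$ almost surely and $\mathbf X$ a row vector in $\R^L$. The process is
\[
\mathbf R(t)=\sum_{n\ge1}\mathbf X_n\,1\{T_1+\dots+T_n\le t\}.
\]
All processes in this paper are \emph{ordinary}: the first cycle has the same law as the others.

Smith \cite{Smith} proved a central limit theorem for $\mathbf R(t)$. Brown and Solomon \cite{BS} found the constant terms in the mean and variance for $L=1$. Patch, Nazarathy and Taimre \cite{PNT} found the constant term $D$ of the covariance matrix, and proposed the \emph{refined normal approximation}
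\begin{equation}\label{approx}
\mathbf R(t)\approx\No(\mathbf a t+\mathbf b,\;Ct+D),\qquad t>t_0=\inf\{t\ge0: Ct+D\text{ is positive definite}\}.
\end{equation}
Their evidence for \eqref{approx} is a numerical example. Aliyev and Bayramov \cite{AB} sharpened the remainder in the covariance expansion. For the distribution itself, Roginsky \cite{Rog} obtained the same rate of convergence as for sums of independent variables, and Butler \cite{But} developed saddlepoint and residue approximations in discrete time.

These works do not say how good \eqref{approx} can be. Since it matches only two cumulants, one might expect a polynomial lower bound on its error. We show that there is none: the error can decay faster than every exponential. There is, however, a universal barrier, namely $(\log t)^{-t/t_0}$ up to a factor $1+o(1)$ in the exponent. The threshold $t_0$ enters \cite{PNT} only as the time before which \eqref{approx} is undefined. It turns out to govern the best possible accuracy as $t\to\infty$. We are not aware of an earlier universal lower bound, or of an earlier example with superexponentially small error.

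The question is related to that of fake Brownian motions \cite{HK,BLPS}, which are non-Brownian martingales with Brownian marginals, although those constructions are not renewal-reward processes. Our proofs borrow three ideas. The lower bound uses the positivity of the harmonic renewal measure \cite{GOT}. The positivity argument in Lemma~\ref{lem:process} is a space-time version of the convolution identity used to study monotonicity of self-decomposable densities \cite{SY}. Finally, we write down a solution of a forced heat equation first and read off the forcing afterwards, as is done in motion planning for the heat equation \cite{LMR}.

Section~\ref{sec:main} states the results and Section~\ref{sec:ill} illustrates them. The proofs occupy Section~\ref{sec:proofs}, and Section~\ref{sec:out} lists what remains open.

\section{Main Results}\label{sec:main}

The constants in \eqref{approx} come from the following result.

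\begin{theorem}[Special case of \cite{PNT}, Theorems 1 and 2]\label{thm:PNT}
If the law of $T$ is spread out and $T$ and $|\mathbf X|$ have finite third moments, then there are vectors $\mathbf a,\mathbf b$ and symmetric matrices $C,D$ with
\[
\E\mathbf R(t)=\mathbf at+\mathbf b+o(1),\qquad \operatorname{Cov}\mathbf R(t)=Ct+D+o(1).
\]
\end{theorem}

Let $\Delta(t)$ be the supremum, over half-spaces, of the difference between the probabilities given by the two sides of \eqref{approx}. Let $\Delta_{\rm TV}(t)\ge\Delta(t)$ be the supremum over Borel sets. The lower bound needs no moment or smoothness assumption, and it allows any choice of constants.

\begin{theorem}\label{thm:lower}
Let $\mathbf R$ be ordinary, with $L\ge1$ and $T>0$ almost surely. Let $\mathbf a,\mathbf b$ be any vectors, $C$ any positive definite matrix and $D$ any symmetric matrix. Suppose that, for some $K>0$,
\begin{equation}\label{hyp}
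\Delta(t)\le(\log t)^{-Kt}\quad\text{for all large }t.
\end{equation}
Then $D$ is negative definite and $K\le1/t_0$.
\end{theorem}

Neither the form of the rate nor the constant can be improved.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is an ordinary process with $L=1$ such that $(T,X)$ has a density and an everywhere finite moment generating function, the constants of Theorem~\ref{thm:PNT} satisfy $a>0$, $b=-at_0$, $C=1$, $D=-t_0<0$, and
\[
\Delta_{\rm TV}(t)\le(\log t)^{-(1-\varepsilon)t/t_0}\quad\text{for all large }t.
\]
\end{theorem}

Three comments are in order. (i) Theorem~\ref{thm:lower} bounds the error from below along a sequence of times tending to infinity. (ii) It shows that the correction term is indispensable: no approximation with $D=0$ satisfies \eqref{hyp}. (iii) For the processes of Theorem~\ref{thm:upper}, the error made by omitting $D$ is of exact order $1/t$ in both distances. Indeed, this is the order of the distance between normal laws with equal means and variances $t$ and $t-t_0$.

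\section{Illustration}\label{sec:ill}

The effect of $D$ is tested in \cite{PNT} on an expected minimum. A univariate analogue is $\E\min\{R(t),at\}$. For a process from Theorem~\ref{thm:upper} with $\varepsilon<1$, the approximation \eqref{approx} gives this quantity with error $O(e^{-\lambda t})$ for every $\lambda$, because fourth moments grow only polynomially. The approximation that keeps $b$ but omits $D$ has error asymptotic to $t_0/(2\sqrt{2\pi t})$, as one sees by differentiating the normal expectation in the variance.

The obvious candidates for Theorem~\ref{thm:upper} fail. If $X$ given $T$ is $\No(0,T)$, then $R(t)$ is a Brownian motion evaluated at the last renewal before $t$. Its fourth cumulant is three times the variance of the age at time $t$, which does not tend to zero when $T$ is non-lattice.

We instead build $(T,X)$ from a Brownian motion that is killed in a path-dependent way, so that the accuracy of \eqref{approx} reduces to one linear condition on the survival density. Informally, that condition requires paths of velocity $y$ to survive until time $e^{t_0y^2/2}$. The survival probability is then about $e^{-t\log t/t_0}$. The law of $(T,X)$ is obtained by exponentiating a measure with this tail, which turns $\log t$ into $\log\log t$.

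\section{Proofs of Main Results}\label{sec:proofs}

For univariate rewards put
\[
\eta=\eta(\theta)=a\theta+\tfrac12\theta^2,\qquad \varphi(s,\theta)=\E e^{\theta X-sT},\qquad q(s)=\frac{1-\varphi(s,0)}{s}.
\]
Conditioning on the first cycle gives, for $\theta\in i\R$ and $\Re s>0$,
\begin{equation}\label{LT}
\int_0^\infty e^{-st}\,\E e^{\theta R(t)}\,\di t=\frac{q(s)}{1-\varphi(s,\theta)}=:\frac{\Psi(s,\theta)}{s-\eta}.
\end{equation}

\subsection{The lower bound}

In Lemmas~\ref{lem:tails} and~\ref{lem:zeros} we assume \eqref{hyp} with $L=1$ and $C=1$, and write $d$ for $D$.

\begin{lemma}\label{lem:tails}
The function $\varphi$ is entire on $\mathbb C^2$, and $\log\E e^{\lambda T}\le\exp\exp\big((1+o(1))\lambda/K\big)$ as $\lambda\to\infty$.
\end{lemma}
\noindent{\bf Proof.}
The law of $R(t)$ has an atom of mass at least $\Prob(T>t)$ at zero, so $\Prob(T>t)\le2\Delta(t)$. For large $\lambda$, this is at most $2e^{-(\lambda+1)t}$ when $t\ge\exp\exp((\lambda+1)/K)$. The stated bound follows.

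Fix $M>0$. For large $t$ and all $t'\in[t/2,t]$ we have $\Prob(|R(t')|\le(|a|+1)t)\ge\frac12$. Conditioning on the first cycle,
\[
\tfrac12\Prob\big(|X|>(M+2|a|+2)t,\ T\le t/2\big)\le\Prob\big(|R(t)|>(M+|a|+1)t\big)\le2\Delta(t)+2e^{-M^2t/3}.
\]
Since $M$ is arbitrary, $X$ has all exponential moments. \halmos

\begin{lemma}\label{lem:zeros}
For all $\theta\in\mathbb C$,
\begin{equation}\label{wald}
\E e^{\theta X-\eta T}=1,\qquad \E\,Te^{\theta X-\eta T}=q(\eta)\,e^{-b\theta-d\theta^2/2}.
\end{equation}
Moreover, $Q(s,\theta)=(1-\varphi(s,\theta))/(s-\eta)$ has no zeros with $\Re s>0$.
\end{lemma}
\noindent{\bf Proof.}
Integration by parts on $[-t^2,t^2]$ and \eqref{hyp} give
$\E e^{\theta R(t)}=e^{\eta t+b\theta+d\theta^2/2}+O(e^{-\lambda t})$
for every $\lambda$, locally uniformly in $\theta\in i\R$. So for imaginary $\theta$ the function $\Psi$ is entire in $s$ and jointly continuous, with $\Psi(\eta,\theta)=e^{b\theta+d\theta^2/2}$ and $\Psi(s,0)=1$. Evaluate $(1-\varphi)\Psi=(s-\eta)q$ and its $s$-derivative at $s=\eta$. This gives \eqref{wald} on $i\R$, and hence everywhere. In particular $Q$ is entire on $\mathbb C^2$.

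For imaginary $\theta$ we have $\Psi Q=q$, so the zeros of $\Psi(\cdot,\theta)$ lie in the fixed discrete set $\{q=0\}$. By the argument principle, the number of zeros inside a circle avoiding this set does not depend on $\theta$. It is zero at $\theta=0$. Thus $q'/q-Q_s/Q=\Psi_s/\Psi$ is entire in $s$ for $\theta\in i\R$.

Now fix a disc $|\theta|<\Theta$. Since $T>0$, we can choose $s_1$ so large that $|\varphi|<\frac12$ and $|s-\eta|\ge1$ for $|s-s_1|\le1$ and $|\theta|\le\Theta$. Then
\[
q'/q-Q_s/Q=\sum_kc_k(\theta)(s-s_1)^k,
\]
where the $c_k$ are holomorphic and uniformly bounded on the disc. On the segment $[-i\Theta/2,i\Theta/2]$ they are $O(\rho^{-k})$ for every $\rho>1$. By the two-constants theorem \cite[Theorem 4.3.7]{Ran}, $c_k(\theta)=O(\rho^{-k\omega})$, where $\omega=\omega(\theta)>0$ is the harmonic measure of the segment in the slit disc. The series is therefore entire for every $\theta$ in the disc. So $Q(\cdot,\theta)$ and $q$ have the same zeros, and $q$ has none in $\Re s>0$. \halmos

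\begin{lemma}\label{lem:landau}
Let $T$ be any positive random variable with $\log\E e^T\le B$, where $B\ge3$. If $(1-\E e^{-sT})/s$ has no zeros in $\Re s>-1$, then $\log\E T\le\log\log B+O(1)$, with an absolute constant.
\end{lemma}
\noindent{\bf Proof.}
The function $f(s)=\log((1-\E e^{-sT})/s)$ is holomorphic in $\Re s>-1$, with $\Re f\le B$. Write $f(1-z)=\sum f_kz^k$ for $|z|<2$. Carath\'eodory's inequality gives $|f_k|\le2(B-f_0)2^{-k}$ for $k\ge1$. For $|z|<1$,
\[
f(1-z)=-\log(1-z)-\sum_{n\ge1}\frac1n\,\E e^{-(1-z)(T_1+\dots+T_n)},
\]
and the last sum has nonnegative Taylor coefficients. Hence $f_0\le0$ and $f_k\le1/k$. Using the smaller bound for each $k$,
\[
\log\E T=\sum_kf_k\le f_0+\log\log(B-f_0)+O(1)\le\log\log B+O(1).
\]
\halmos

\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
For a row vector $\xi\ne0$, the process $\mathbf R\xi'/(\xi C\xi')^{1/2}$ satisfies \eqref{hyp} with $C=1$ and $d=\xi D\xi'/\xi C\xi'$. When $D$ is negative definite, $t_0$ is the maximum of $-d$ over $\xi$. It therefore suffices to show that $0<-d\le1/K$ in the univariate case.

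For real $\theta$, \eqref{wald} defines a probability measure $\di\Prob_\theta=e^{\theta X-\eta T}\di\Prob$. Since $\eta q(\eta)\to1$,
\begin{equation}\label{tilt}
\E_\theta T=(1+o(1))\,\eta^{-1}e^{-b\theta-d\theta^2/2},\qquad|\theta|\to\infty.
\end{equation}
Let $p,p'>1$ be conjugate exponents. H\"older's inequality and \eqref{wald} at $p\theta$ give $\E_\theta e^T\le\E e^{(p\theta^2/2+p')T}$. When $\eta\ge1$, the function $(1-\E_\theta e^{-sT})/s=Q(\eta+s,\theta)$ has no zeros in $\Re s>-1$. Lemmas~\ref{lem:tails} and~\ref{lem:landau} now give $\log\E_\theta T\le(1+o(1))p\theta^2/(2K)$. Comparing with \eqref{tilt} and letting $p\downarrow1$ yields $-d\le1/K$.

Suppose that $d\ge0$, and let $|\theta|\to\infty$ with $b\theta\ge0$. Then $\E_\theta T=O(\theta^{-2})$. Differentiating the first identity in \eqref{wald} gives $\E_\theta X=\eta'(\theta)\E_\theta T$. So the relative entropy of $\Prob_\theta$ with respect to $\Prob$ equals $\frac12\theta^2\E_\theta T$, which is bounded. But it is at least $\Prob_\theta(T\le x)\log(1/\Prob(T\le x))-\log2$, and $\Prob_\theta(T\le x)\to1$ for every $x>0$. This contradicts $\Prob(T=0)=0$. \halmos

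\subsection{From a killed Brownian motion to a renewal-reward process}

Let $g_t$ be the $\No(0,t)$ density. For a measure or density $w$ on $[0,\infty)\times\R$, write $\hat w(s,\theta)$ for the integral of $e^{\theta x-st}$ against $w$. Condition (W1) below is satisfied when $w$ is the survival density of a Brownian motion with drift $a$, killed at a point with law $\Pi$.

\begin{lemma}\label{lem:process}
Let $\delta,K>0$. Let $w(t,x)\ge0$ be integrable, with $w=g_t(x-at)$ for $t<1$. Suppose that, for $\theta\in i\R$:
\begin{itemize}
\item[\rm(W1)] $1-(s-\eta)\hat w=\hat\Pi$ for $s\ge0$, where $\Pi$ is a probability measure on $[1,\infty)\times\R$;
\item[\rm(W2)] $\iint(e^{\theta x}-1)e^{-\eta t}w(t,x)\,\di x\,\di t/t=\delta\eta$;
\item[\rm(W3)] $\int w(t,x)\,\di x\le e^{-Kt\log t}$ for large $t$.
\end{itemize}
Then there is an ordinary process, with $T\ge1$ and $(T,X)$ absolutely continuous, such that for every $K'<K$ and all large $t$ the law of $R(t)$ is within $(\log t)^{-K't}$ of $\No(a(t-\delta),t-\delta)$ in total variation.
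\end{lemma}
\noindent{\bf Proof.}
Let $G$ be the infinitely divisible law with
\[
\hat G(s,\theta)=\exp\iint(e^{\theta x-st}-1)\,w\,\di x\,\di t/t.
\]
Its L\'evy measure is infinite and absolutely continuous, so $G$ has a density \cite[Theorem 27.7]{Sato}. Since $\partial_s\hat G=-\hat w\hat G$, (W1) gives $\partial_s[(s-\eta)\hat G]=\hat G\hat\Pi$. Since $w$ has unit mass for each $t<1$, the product $(s-\eta)\hat G$ tends as $s\to\infty$ to a limit $1/\mu\in(0,\infty)$ that does not depend on $\theta$. Integrating from $s$ to $\infty$,
\[
1-\mu(s-\eta)\hat G(s,\theta)=\mu\int e^{\theta x-st}\,t^{-1}(G*\Pi)(\di t,\di x).
\]
Taking $s=\theta=0$ shows that $\mu t^{-1}(G*\Pi)$ is a probability measure. We take it as the law of $(T,X)$. Then $1-\varphi=\mu(s-\eta)\hat G$, so \eqref{LT} holds with
\[
\Psi(s,\theta)=\exp\Big(-\iint(e^{\theta x}-1)e^{-st}w\,\di x\,\di t/t\Big).
\]
This is entire in $s$ by (W3), and $\Psi(\eta,\theta)=e^{-\delta\eta}$ by (W2).

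Let $\lambda\ge2$ and $\kappa=\lambda+1$. Let $\mathcal W$ be the finite signed measure with density $(w-e^{-\kappa t}g_t(x-at))/t$, and let $\mathcal W^\circ$ be its image under $(t,x)\mapsto(t,0)$. Let $\mathcal E$ be the convolution exponential of $\mathcal W^\circ-\mathcal W$. By (W3),
\[
B:=\int e^{\lambda t}\,\di|\mathcal E|\le\exp\Big(2\int e^{\lambda t}\,\di|\mathcal W|\Big)\le\exp\exp\exp\big((1+o(1))\lambda/K\big).
\]
Frullani's integral gives $\Psi=\hat{\mathcal E}\,(s+\kappa-\eta)/(s+\kappa)$ for $\Re s\ge-\lambda$. Put $\No_t=\No(at,t)$ and $\Xi_t(\di x)=\int_{[0,t]}e^{-\kappa(t-t')}\mathcal E(\di t',\di x)$, so that $\|\Xi_t\|\le Be^{-\lambda t}$. Inverting \eqref{LT},
\begin{equation}\label{law}
\Prob(R(t)\in\cdot)=\Xi_t+\kappa\int_0^t\Xi_{t'}*\No_{t-t'}\,\di t'.
\end{equation}
For $\theta=iu$ with $u^2/2<\lambda$, the identity $\Psi(\eta,\theta)=e^{-\delta\eta}$ becomes
\begin{equation}\label{gauss}
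e^{\eta(t-\delta)}=\kappa\int_0^\infty e^{\eta(t-t')}\int e^{\theta x}\,\Xi_{t'}(\di x)\,\di t'.
\end{equation}

Let $f$ be the density of $\kappa\int_0^{t-1}\Xi_{t'}*\No_{t-t'}\,\di t'-\No_{t-\delta}$. For $u^2/2\le\lambda-1$, \eqref{gauss} bounds its Fourier transform by $\kappa Be^{-\lambda(t-1)}$. For $u^2/2>\lambda-1$, estimating the two terms separately gives the bound $2\kappa Be^{-u^2/2}e^{-(\lambda-1)(t-\delta-1)}$. Hence $\sup|f|=O(\kappa^2Be^{-(\lambda-1)(t-\delta-1)})$. The remaining terms of \eqref{law} have norm at most $2\kappa Be^{-\lambda(t-1)}$. Therefore, for every Borel set $S$,
\[
\No_{t-\delta}(S)-\Prob(R(t)\in S)\le\No_{t-\delta}(|x|>t^2)+O\big(t^2\kappa^2Be^{-(\lambda-1)(t-\delta-1)}\big).
\]
Take $\lambda=K''\log\log t$ with $K'<K''<K$. Then $\log B=t^{o(1)}$, and the claim follows. \halmos

It remains to find $w$. Put $\cL=\partial_t-\frac12\partial_x^2$. For $t>1$ we shall take
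\begin{equation}\label{wh}
w=e^{ax-a^2t/2}\,h,\qquad h=-t\cL v\quad(x\ne0),
\end{equation}
where $v$ has a corner at $x=0$ and $\int ve^{ax}\di x=0$. Then (W2) will be a condition on $v(1,\cdot)$ alone, while (W1) requires $h\ge0$, $\cL h\le0$ and $h(1+,\cdot)\le g_1$. The function $v$ is the sum of a central part and an outer part.

\subsection{The central part}

Given a length $\ell(t)$, put $z=x/\ell$ and $\tau=\int_1^t\di t'/(2\ell^2)$. Given a rate $\nu(\tau)$, put $\Lambda=\int_0^\tau\nu$. For $v=\ell^{-1}e^{-\Lambda}V(\tau,z)$, direct calculation gives
\begin{equation}\label{scale}
-t\cL v=\frac{t}{2\ell^3}e^{-\Lambda}\cG V,\qquad(t\cL)^2v=\frac{t^2}{4\ell^5}e^{-\Lambda}(\cG-\gamma)\cG V,
\end{equation}
where
\[
\cG V=V_{zz}+\beta(zV)_z+\nu V-V_\tau,\qquad\beta=(\ell^2)',\qquad\gamma=2\ell^2/t-2\beta.
\]
These operators are always computed off $z=0$ and extended by continuity. When $\ell=\sqrt t$ we have $\beta=1$ and $\gamma=0$. Write $\cG_\nu V=V''+(zV)'+\nu V$.

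Call $V(z)$ a \emph{$\nu$-profile} if:
\begin{itemize}
\item $V$ is smooth off $0$, and $V+\frac12|z|\big(1-\frac{\nu+2}6z^2\big)$ is $C^4$;
\item near each of $\pm\infty$, $V$ is a positive multiple of $e^{-z^2}$;
\item $\int V=0$, $\cG_\nu V>0$ and $\cG_\nu^2V>0$.
\end{itemize}
The first condition makes $\cG_\nu V$ a $C^2$ function.

\begin{lemma}\label{lem:profile}
For every $\nu\ge4$ there is an even $\nu$-profile.
\end{lemma}
\noindent{\bf Proof.}
Let $M$ solve $M''-zM'+\nu M=0$ with $M(0)=1$ and $M'(0)=0$. Both $M$ and $M'$ are $O(e^{z^2/2})$. We have
\[
W_0:=\cG_\nu e^{-z^2}=(2z^2+\nu-1)e^{-z^2},\qquad\cG_\nu W_0=\big(4z^4+4(\nu-4)z^2+(\nu-1)^2+4\big)e^{-z^2},
\]
and both are positive. Consider the convex cone of smooth even $W$ with $W>0$ and $\cG_\nu W>0$ that are multiples of $W_0$ near infinity. It suffices to find $W$ in this cone with $\int W=\int WM=1$. Indeed, solve $\cG_\nu V=W$ on $(0,\infty)$ with $V$ a multiple of $e^{-z^2}$ near infinity, and extend $V$ evenly. Integrating the equation against $M$ gives $V'(0+)=-\frac12$. Integrating it against $1$ then gives $\int V=0$, and differentiating it gives $V'''(0+)=(\nu+2)/2$. So $V$ is a $\nu$-profile.

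By convexity, we need only show that $\int W(M-1)$ takes both signs on the cone. Let $\tilde M$ solve the same equation as $M$, be positive on a bounded interval $I$, and vanish at its ends. Put $W_I=g_1\tilde M1_I$. Since $\cG_\nu(g_1k)=g_1(k''-zk'+\nu k)$, the distribution $\cG_\nu W_I$ is a sum of two positive point masses. As $W_I$ is Lipschitz, mollification commutes with $\cG_\nu$ on $W_I$ up to a uniformly small, compactly supported error. So adding a small multiple of $W_0$ to a fine mollification of $W_I$, and symmetrizing, gives an element of the cone. It is therefore enough to obtain both signs for $\int W_I(M-1)$.

For the negative sign take $\tilde M=M$ and let $I$ be the nodal interval containing $0$. There $(g_1M')'=-\nu g_1M<0$, so $M<1$ except at $0$.

For the positive sign we first find a nodal interval $I\subset[\frac32,\infty)$ on which $M>0$. For $\nu=4$ and $\nu=8$, $M$ is a multiple of the Hermite polynomial $\mathrm{He}_\nu$. The polynomial $\mathrm{He}_8=z^8-28z^6+210z^4-420z^2+105$ has one zero in each of $(0,1)$, $(\frac32,2)$, $(2,3)$ and $(3,\infty)$. Sturm's comparison theorem applies also beyond the last zero of $\mathrm{He}_n$, because $\mathrm{He}_ne^{-z^2/4}$ is the decaying solution of its Weber equation. For $4<\nu\le8$, it shows that $M$ has a third positive zero and that its second exceeds $\frac32$. We take the interval between these two. For $\nu>8$, it gives three zeros beyond $\frac32$, and hence a bounded positive nodal interval there. For $\nu=4$ we take $I=(\sqrt{3+\sqrt6},\infty)$.

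Put $y=Me^{-z^2/4}$ and $z_\nu=\sqrt{4\nu+2}$. Then $y''+\varpi y=0$ with $\varpi=(z_\nu^2-z^2)/4$, and
\[
\sqrt{2\pi}\int_Ig_1M(M-1)=\int_Iy\,(y-e^{-z^2/4}).
\]
The maximum of $y$ on $I$ lies in $J=I\cap[0,z_\nu)$. It is at least $1$, because $y^2+y'^2/\varpi$ is nondecreasing on $[0,z_\nu)$. Sturm comparison with a sine gives $|J|\ge\pi/z_\nu$. Since $y$ is concave on $J$, we get $\int_Jy\ge\pi/(2z_\nu)$ and $\int_Jy^2\ge\frac23\int_Jy$. The latter holds because the length of $\{y>x\}\cap J$ is a concave function of $x\in[0,\max y]$. As $e^{-9/16}<0.57$, the integral over $J$ exceeds $0.14/z_\nu$. On $I\setminus J$ the integrand is at least $-e^{-z^2/2}/4$, so this part contributes at least $-e^{-9}/(4z_\nu)$. The total is positive.

This finishes the proof when $\nu>4$. For $\nu=4$ the interval is unbounded. In that case take $\tilde M=M-\epsilon M_2$, where $M_2$ is a solution with $M_2/M\to+\infty$ at $+\infty$. It is positive on a bounded nodal interval that converges to $I$ as $\epsilon\downarrow0$, and dominated convergence applies. \halmos

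For large rates we use an explicit formula, which also accommodates the drift. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,-101]$, $\chi=1$ on $[-100,\infty)$ and $|\chi'|\le2$. Fix a smooth $\psi_1$ with $1_{[-101,-100]}\le\psi_1\le1_{[-102,-99]}$. Put $\psi=e^{-z^2}+100\psi_1$ and $Z(\alpha)=\int\psi e^{\alpha z}\di z$.

\begin{lemma}\label{lem:wkb}
Let $\alpha,\beta\in[0,1]$, $\gamma$ and $k$ be smooth functions of $\tau$, with $\max(\alpha,\beta)\ge\frac12$ and $|k_\tau|,|k_{\tau\tau}|\le1$. Let $\gamma$ and the first two derivatives of $\alpha,\beta$ be bounded by a fixed constant. Put $\nu=k^2-\beta/2$ and
\[
V=U+c\psi,\qquad U=k^{-1}\chi(z)e^{-\beta z^2/4}\sin(kz)\,1_{z<0},\qquad c=-Z(\alpha)^{-1}\int Ue^{\alpha z}\di z.
\]
There are constants $k_0\ge3$ and $c_*>0$ such that, if $k\ge k_0$, then $\cG V$ is $C^2$ in $z$, $|V|+|\cG V|=O((1+z^2)e^{-z^2})$, and
\begin{equation}\label{margin}
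\cG V\ge c_*\nu^{-1}(\nu+z^2)e^{-z^2},\qquad(\cG-\gamma)\cG V\ge c_*\nu^{-1}(\nu+z^2)^2e^{-z^2}.
\end{equation}
For $\alpha=\gamma=0$, $\beta=1$ and $k=k_0$, $V$ is a $\nu_0$-profile, where $\nu_0=k_0^2-\frac12$.
\end{lemma}
\noindent{\bf Proof.}
Write $P=\chi e^{-\beta z^2/4}$. For $z<0$,
\[
\cG U=\Big(2\chi'e^{-\beta z^2/4}-\frac{k_\tau}kzP\Big)\cos kz+\Big(P_{zz}+\beta(zP)_z-\frac\beta2P-P_\tau+\frac{k_\tau}kP\Big)\frac{\sin kz}k.
\]
Near $0$ this expression is odd and has zero derivative at $0$, so $\cG U$ is $C^2$. When $\cG$ is applied again, the terms of order $k^2$ cancel. Thus
\[
\cG U=2\chi'e^{-\beta z^2/4}\cos kz+O(1/k),\qquad(\cG-\gamma)\cG U=O(k),
\]
and both are supported in $[-101,0]$.

Integration by parts gives $c=k^{-2}(1+O(1/k))/Z(\alpha)$ and $c_\tau,c_{\tau\tau}=O(c)$. Since $\psi$ is positive and equals $e^{-z^2}$ outside a compact set,
\begin{align*}
\cG(c\psi)&=c\psi\,\big[k^2+(4-2\beta)z^2+O(1)\big],\\
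(\cG-\gamma)\cG(c\psi)&=c\psi\,\big[(k^2+(4-2\beta)z^2)^2+O(k^2+z^2)\big].
\end{align*}
Finally, $Z(\alpha)\le3+300e^{-99\alpha}$ and $\max(\alpha,\beta)\ge\frac12$. On the support of $\chi'$ we therefore have $2|\chi'|e^{-\beta z^2/4}\le4e^{-2500\beta}\le50/Z\le\psi/(2Z)$. These estimates give \eqref{margin} for large $k$. The last statement follows from $k^{-1}e^{-z^2/4}\sin kz=z-(\nu+2)z^3/6+O(z^5)$. \halmos

Fix an even $4$-profile $V_4$, and put $\hat V_4(\zeta)=\int V_4e^{\zeta z}\di z$. Fix a smooth concave $\omega$ with $\omega(x)=x$ for $x\le\frac12$ and $\omega(x)=1$ for $x\ge2$. From now on
\[
\ell^2=a^{-2}\omega(a^2t),\qquad\alpha=a\ell.
\]
Then $\frac12\min(t,a^{-2})\le\ell^2\le t$. Also $\beta=\omega'(a^2t)$, $\alpha_\tau=\alpha\beta$, and $\partial_\tau=2\omega(x)\partial_x$ with $x=a^2t$. So $\alpha,\beta,\gamma$ satisfy the hypotheses of Lemma~\ref{lem:wkb} uniformly in $a$.

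\begin{lemma}\label{lem:centre}
There are absolute constants $c_0,c_1,A>0$ with the following property. Let $t_1>1$ and $K_1>0$. For all sufficiently small $a>0$ there are $\nu(\tau)\ge4$ and $V(\tau,z)$, smooth in $\tau$, such that:
\begin{itemize}
\item[\rm(a)] $\int Ve^{\alpha z}\di z=0$. For $t\le t_1$ we have $\ell=\sqrt t$, $\nu=4$ and $V=V_4-\psi\hat V_4(\alpha)/Z(\alpha)$.
\item[\rm(b)] $\nu+|\nu_\tau|\le A(1+K_1)t^2$ and $\Lambda\le A(\log t+a^2t)+K_1t\log^+(t/t_1)$. Moreover $\Lambda\sim K_1t\log t$ as $t\to\infty$.
\item[\rm(c)] Let $\tilde V=V+j(\tau)\psi$ with $|j|+|j_\tau|+|j_{\tau\tau}|\le c_1/\nu$. Then $\cG\tilde V$ is $C^2$ in $z$, both $\cG\tilde V$ and $(\cG-\gamma)\cG\tilde V$ are at least $c_0e^{-z^2}$, and $|\tilde V|+\cG\tilde V\le A(1+z^2)e^{-z^2}$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.}
Let $J_\nu$ be compactly supported, affine in $\nu$, smooth off $0$, of integral zero, and equal to $-\frac12|z|(1-\frac{\nu+2}6z^2)$ near $0$. If $V$ is a $\nu$-profile, then $V+J_{\nu'}-J_\nu$ is a $\nu'$-profile for all $\nu'\ge4$ near $\nu$. For each $\nu$ the $\nu$-profiles form a convex set. By Lemma~\ref{lem:profile} and a partition of unity, there is a family $V_\nu$ of $\nu$-profiles, smooth in $\nu\in[4,\nu_0]$, joining $V_4$ to the profile of Lemma~\ref{lem:wkb}. By compactness it satisfies \eqref{margin}, with $\cG_\nu$ in place of $\cG$, $\gamma=0$ and a uniform constant.

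Keep $\nu=4$ until $t_1$. Then let $\nu$ rise smoothly to $\nu_0$, which it reaches at a time $t_2$. Assume $a^2t_2<\frac12$, so that $\ell=\sqrt t$ during this period. The $\tau$-dependence changes $\cG V_\nu$ and $\cG^2V_\nu$ by $O((|\nu_\tau|+|\nu_{\tau\tau}|)(1+z^2)e^{-z^2})$. So \eqref{margin} persists, with a smaller constant, if the rise is slow enough. Since $\partial_\nu V_\nu$ is $C^2$, so is $\cG V_\nu$.

For $t\le t_2$ define $V=V_\nu-\psi Z(\alpha)^{-1}\int V_\nu e^{\alpha z}\di z$. The coefficient of $\psi$ and its first two $\tau$-derivatives are $O(a\sqrt{t_2})$, so \eqref{margin} persists for small $a$. At $t_2$ this formula joins smoothly with that of Lemma~\ref{lem:wkb}, which we use afterwards with
\[
k^2=k_0^2+2K_1a^{-2}\vartheta(t/t_3).
\]
Here $\vartheta$ is smooth, $0\le\vartheta\le\log^+$, and $\vartheta(x)=\log x$ for $x\ge3$. The time $t_3\ge2a^{-2}$ is taken so large that $|k_\tau|,|k_{\tau\tau}|\le1$.

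Part (a) holds by construction. Part (b) follows from $\di\tau\le(1/t+a^2)\di t$, with $\di\tau=a^2\di t/2$ for $t\ge t_3$. For (c), note that $\nu_\tau=O(\nu)$. So $\cG(j\psi)$ and $(\cG-\gamma)\cG(j\psi)$ are $O(c_1)$ times the respective right sides of \eqref{margin}. \halmos

\subsection{The outer part}

Fix $\varepsilon\in(0,\frac14)$. For $t\ge1$ put $r=1/t$ and $y=x/t$. With $t$-derivatives taken at fixed $y$,
\[
-t\cL(g_tf)=g_t\,\cD f,\qquad\cD=-t\partial_t+\tfrac r2\partial_y^2=r(\partial_r+\tfrac12\partial_y^2).
\]
For a small $\varrho>0$ put $m_V=\int z^2V_4$, $\delta=1+\varrho m_V$, $n_0=(y^2-r-a^2)/2$, and
\[
Y=\int_0^1\Big(e^{a^2s/2}\frac{g_{t-s}(x)}{g_t(x)}-1+sn_0\Big)\frac{\di s}s+\varrho\Big(m_Vn_0-\frac{(V_4*g_{t-1})(x)}{g_t(x)}\Big).
\]
Then $\cD Y=0$ for $t>1$. Write $\Ein(\eta)=\int_0^1(1-e^{-\eta s})\di s/s$. For $\zeta=a+\theta$ we have $\eta=(\zeta^2-a^2)/2$, and
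\begin{equation}\label{Yhat}
\int g_tY\,e^{\zeta x-\zeta^2t/2}\,\di x=\delta\eta-\Ein(\eta)-\varrho\hat V_4(\zeta)e^{-\zeta^2/2}.
\end{equation}

\begin{lemma}\label{lem:Y}
For small $\varrho$ we have $\delta\ge\frac12$, and the following hold.
\begin{itemize}
\item[\rm(a)] Uniformly in $a,r\in[0,1]$ and $|y|\ge1$, the difference $Y-\delta y^2/2$ is $O(\log2|y|)$, and its $i$-th $y$-derivative is $O(|y|^{-i})$ for $1\le i\le4$.
\item[\rm(b)] There is $y_1\ge1$ such that $Y\ge\delta y^2/4$ for $|y|\ge y_1$ and $a,r\in[0,1]$. When $a=0$ and $0<r\le1$, moreover, $Y>0$ for $|y|\ge y_1\sqrt r$ and $Y=O(r^2)$ for $|y|\le y_1\sqrt r$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.}
The first ratio in the definition of $Y$ equals $(1-rs)^{-1/2}e^{-s'y^2/2}$, where $s'=s/(1-rs)$. The second equals $\E\,(V_4/g_1)(y+\sqrt{1-r}\,N)$, with $N$ standard normal. Hence $Y$ is continuous in $(a,r,y)\in[0,1]^2\times\R$ and smooth for $r<1$.

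The $i$-th derivative of $e^{-s'y^2/2}$ is $O(|y|^{-i}s'y^2e^{-s'y^2/4})$ for $i\ge1$, and we may integrate this bound in $s$. For $i=0$ we split the integral at $s=y^{-2}/2$. The function $V_4/g_1$ is a Schwartz function plus a bounded function supported in $[-\frac12,\frac12]$. So the second ratio and its derivatives decay rapidly on $|y|\ge1$, uniformly in $r$. This proves (a) and the first claim in (b).

Let $a=0$. Then $Y|_{r=0}$ is the right side of \eqref{Yhat} with $\zeta=y$. As $V_4$ is even with integral zero, this equals $y^2/2-\Ein(y^2/2)+O(\varrho\min(y^2,y^4))$. For small $\varrho$ it is positive when $y\ne0$, and it equals $c_2y^4+O(y^6)$ with $c_2>0$. The equation $Y_r+\frac12Y_{yy}=0$ then gives
\[
Y=c_2(y^4-6ry^2+3r^2)+O((y^2+r)^3)
\]
near the origin. So $Y>0$ for $3\sqrt r\le|y|\le y_0$, for some $y_0>0$. By compactness, $Y>0$ for $y_0\le|y|\le y_1$ and $r\le r_0$, for some $r_0>0$. Replacing $y_1$ by $\max(3,y_1/\sqrt{r_0})$ proves the positivity claim. The expansion also gives the bound $O(r^2)$. \halmos

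We now cut $Y$ off at a time that depends on $y$. Let $F$ be smooth on $[0,1]$, with $F(0)=1$, $|F'|\le1+\varepsilon$ and $F''>0$ on $[0,1)$. Require $F$ to be a positive multiple of $(1-u)^6$ near $1$, and extend it by zero. Let $\varsigma$ be smooth and even, with $0\le\varsigma\le y^2$, $\varsigma=0$ for $|y|\le y_1$ and $\varsigma=y^2$ for $|y|\ge y_1+1$. For a large $H_0$ define
\[
H(y)=H_0+\tfrac12(1+\varepsilon)^3\delta\,\varsigma(y),\qquad\sigma(t)=\log t+\varepsilon(1-t^{-1/2}),\qquad v_{\rm o}=g_t\,Y\,F(\sigma/H).
\]
Also put $t_1=e^{H_0}$, $f(t)=F(\sigma/H_0)$, and
\[
K=\frac{1-\varepsilon}{(1+\varepsilon)^3\delta},\qquad\Gamma(t)=t\max\{\tfrac14,\,K\log(t/t_1)\}.
\]

\begin{lemma}\label{lem:outer}
If $H_0$ is large enough, and then $a>0$ is small enough, the following hold. The implied constants do not depend on $H_0$ or $a$.
\begin{itemize}
\item[\rm(a)] Both $-t\cL v_{\rm o}$ and $(t\cL)^2v_{\rm o}$ are nonnegative outside $\{t\le t_1,\ |x|\le y_1\sqrt t\}$. On that set they are $O(t^{-5/2}/H_0)$.
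\item[\rm(b)] At $t=1+$ we have $-t\cL v_{\rm o}\le g_1/(1+\varepsilon)$.
\item[\rm(c)] $m(t):=\int v_{\rm o}e^{ax}\di x=-\varrho f(t)e^{a^2(t-1)/2}\hat V_4(a)+m_1(t)$, where $m_1(1)=0$ and $m_1,m_1',m_1''$ are $O(e^{-\Gamma}/H_0)$.
\item[\rm(d)] For $t\ge t_1$ we have $\int(|v_{\rm o}|+|t\cL v_{\rm o}|)e^{ax}\di x=O(e^{-\Gamma})$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.}
(a) For $|y|\le y_1$, the two quantities are $g_tY\cdot(-t\partial_t)f$ and $g_tY\cdot(t\partial_t)^2f$. The factors involving $f$ are nonnegative, are $O(1/H_0)$, and vanish for $t\ge t_1$. On the compact set $\{1\le t\le t_1,\ |y|\le y_1\}$, the conclusions of Lemma~\ref{lem:Y}(b) for $a=0$ persist for small $a$ by continuity. This proves (a) in that region.

For $|y|\ge y_1$ we have $Y>0$. Put $B=Y_y/Y$ and
\[
\cA=Y^{-1}\cD Y=-t\partial_t+\tfrac r2\partial_y^2+rB\partial_y,
\]
where $Y$ acts by multiplication. We must show that $\cA F(u)\ge0$ and $\cA^2F(u)\ge0$, where $u=\sigma n$ and $n=1/H\le1/H_0$.

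By Lemma~\ref{lem:Y} and $\cD Y=0$, each of $B,B_y,B_{yy},tB_t$ is $O(1/|y|)$. Since $y^2=O(H)$, we have $n'=O(|y|n^2)=O(n^{3/2})$, while $n'',n''',n''''$ are $O(n^2)$. So $n_1=n''/2+Bn'$ is $O(n^2)$, as are its first two $y$-derivatives and $t\partial_tn_1$. Put
\[
p_1=-\cA u=(1+\tfrac\varepsilon2t^{-1/2})n-r\sigma n_1,\qquad p_2=ru_y^2=r\sigma^2n'^2.
\]
The preceding bounds give
\[
\cA p_1=\tfrac\varepsilon4t^{-1/2}n+O(r(1+\sigma)n^2),\qquad p_2,\ \cA p_2,\ ru_y(p_1)_y=O(n^3),\qquad ru_{yy}=O(n^2).
\]
Hence, for large $H_0$, we have $n/2\le p_1\le2n$ and $\cA p_1\ge0$. By the chain rule,
\begin{align*}
\cA F(u)&=-F'p_1+\tfrac12F''p_2,\\
\cA^2F(u)&=-F'\cA p_1+F''\big(p_1^2+\tfrac12\cA p_2-ru_y(p_1)_y\big)-F'''p_2(p_1-ru_{yy})+\tfrac14F''''p_2^2.
\end{align*}
The first expression is nonnegative. In the second, the coefficient of $F''$ is at least $n^2/8$ for large $H_0$. For $u$ near $1$, the derivatives of $F$ alternate in sign and all four terms are nonnegative. On the rest of $[0,1)$, $F''$ is bounded below and the last two terms are $O(n^4)$. This proves (a).

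(b) At $t=1$ we have $\sigma=0$, so $-t\cL v_{\rm o}=g_1Y|F'(0)|(1+\varepsilon/2)/H$. By Lemma~\ref{lem:Y}(a), $\sup_y|Y|/H\to(1+\varepsilon)^{-3}$ as $H_0\to\infty$, uniformly in $a$. The claim follows.

(c), (d) By \eqref{Yhat} with $\zeta=a$, the formula in (c) holds with
\[
m_1(t)=\sqrt{t/2\pi}\int e^{-ty^2/2+aty}\,Y\,\big(F(\sigma/H)-f\big)\,\di y.
\]
On the support of the integrand, $|y|\ge y_1\ge1$ and $H(y)\ge\log t$. Hence $(1-\varepsilon)ty^2/2\ge\Gamma(t)$ there. For $a\le\varepsilon/4$ the exponential is therefore at most $e^{-\Gamma}e^{-\varepsilon ty^2/4}$, and the second factor absorbs all powers of $t$ and $y$. The difference $F(\sigma/H)-f$ and its first two $t$-derivatives are $O((1+\sigma)/H_0)$. This proves (c). For $t\ge t_1$ we have $f=0$, and the same estimate proves (d). \halmos

\subsection{Completing the construction}

\noindent{\bf Proof of Theorem~\ref{thm:upper}.}
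We choose constants in the following order: $\varepsilon$; then $\varrho$ small; then $H_0$ large; then $a$ small. Apply Lemma~\ref{lem:centre} with $t_1=e^{H_0}$ and $K_1=(1-2\varepsilon)K$. For $t\ge1$ define
\[
v=\varrho\,\ell^{-1}e^{-\Lambda}(V+j\psi)+v_{\rm o},\qquad j=-\frac{e^{\Lambda}m(t)}{\varrho Z(\alpha)}.
\]
Then $\int ve^{ax}\di x=0$ for all $t\ge1$.

We first check that $j$ is admissible in Lemma~\ref{lem:centre}(c). The first term of $m$ vanishes for $t\ge t_1$. Since $\hat V_4(0)=0$, its contribution to $j,j_\tau,j_{\tau\tau}$ tends to zero uniformly as $a\to0$. For the second term, take $Aa^2\le\varepsilon/4$. Then Lemma~\ref{lem:centre}(b) gives $\Lambda\le A\log t+(1-\varepsilon)\Gamma$. So $m_1$ contributes $O(t^{O(1)}e^{-\varepsilon\Gamma}/H_0)=O(1/H_0)$ to $\nu(|j|+|j_\tau|+|j_{\tau\tau}|)$, with a constant independent of $H_0$ and $a$. Thus $j$ is admissible.

Define $h$ and $w$ by \eqref{wh} for $t>1$, and put $w=g_t(x-at)$ for $t<1$. We verify the three conditions of Lemma~\ref{lem:process}.

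\emph{Condition (W3).} By \eqref{scale}, Lemma~\ref{lem:centre} and Lemma~\ref{lem:outer}(d), for large $t$,
\begin{equation}\label{decay}
\int(|v|+|h|)e^{ax}\,\di x\le e^{-(1-3\varepsilon)Kt\log t}.
\end{equation}
So (W3) holds with $(1-3\varepsilon)K$ in place of $K$.

\emph{Condition (W1).} By \eqref{scale} and Lemma~\ref{lem:centre}(c), the central part contributes positively to $h$ and to $-t\cL h$. For $t\le t_1$ both contributions are at least $\frac14\varrho c_0t^{-5/2}e^{-z^2}$. For large $H_0$ this dominates the possibly negative terms in Lemma~\ref{lem:outer}(a). Hence $h\ge0$ and $\cL h\le0$ for $t>1$. At $t=1+$ the central part contributes at most $\varrho A(1+x^2)e^{-x^2}$ to $h$. For small $\varrho$, Lemma~\ref{lem:outer}(b) therefore gives $h(1+,\cdot)\le g_1$. Thus
\[
\Pi(\di t,\di x)=e^{ax-a^2t/2}\Big[\big(g_1(x)-h(1+,x)\big)\,\epsilon_1(\di t)-1_{t>1}\,\cL h\,\di t\Big]\di x
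\]
is a nonnegative measure, where $\epsilon_1$ is the unit mass at $t=1$. The function $h$ is $C^2$ in $x$ and has Gaussian tails. Integration by parts gives $\hat\Pi=1-(s-\eta)\hat w$, and $s=\theta=0$ shows that $\Pi$ has mass one.

\emph{Condition (W2).} Put $\Phi(t,\zeta)=\int v\,e^{\zeta x-\zeta^2t/2}\di x$. Let $-2I(t)$ be the jump of $v_x$ at $x=0$. For $t>1$,
\[
\partial_t\Phi=e^{-\zeta^2t/2}\Big(I(t)-\frac1t\int he^{\zeta x}\,\di x\Big).
\]
Since $\Phi(t,a)=0$ for all $t$, we have $I(t)=t^{-1}\int he^{ax}\di x$. Take $\zeta=a+\theta$ with $\theta\in i\R$, and integrate in $t$ using \eqref{decay}. This gives
\[
\Phi(1,\zeta)=\int_1^\infty\!\!\int(e^{\theta x}-1)e^{-\eta t}w\,\di x\,\frac{\di t}t.
\]
At $t=1$, Lemmas~\ref{lem:centre}(a) and~\ref{lem:outer}(c) give $V+j\psi=V_4$. So $v(1,\cdot)=\varrho V_4+g_1Y$, and $\Phi(1,\zeta)=\delta\eta-\Ein(\eta)$ by \eqref{Yhat}. The times $t<1$ contribute exactly $\Ein(\eta)$ to the integral in (W2). This proves (W2).

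Lemma~\ref{lem:process} now yields a process whose law at large times $t$ is within $(\log t)^{-K't}$ of $\No(a(t-\delta),t-\delta)$, where
\[
K'=\frac{(1-4\varepsilon)(1-\varepsilon)}{(1+\varepsilon)^3\,\delta}.
\]
By Lemma~\ref{lem:tails}, $(T,X)$ has all exponential moments, so Theorem~\ref{thm:PNT} applies. Since $T\ge1$, we have $\E R(t)^4=O(t^4)$. Hence the mean and variance of $R(t)$ differ from $a(t-\delta)$ and $t-\delta$ by $o(1)$. The constants of Theorem~\ref{thm:PNT} are therefore $a$, $b=-a\delta$, $C=1$ and $D=-\delta$, so that $t_0=\delta$. Finally, $K't_0\to1$ as $\varepsilon\to0$. \halmos

\section{Outlook}\label{sec:out}

The lower bound holds in every dimension, but our matching examples have $L=1$. Whether the same rate can be reached with $L\ge2$ and $C$ positive definite is open. The examples also have a small positive drift, which Lemma~\ref{lem:wkb} uses once $\ell$ stops growing. We have not determined the best rate for centred rewards.

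Delayed processes, which are also treated in \cite{PNT}, lie outside Theorem~\ref{thm:lower}. A delay multiplies the transform in \eqref{LT} by a factor that may cancel zeros of $1-\varphi$, so Lemma~\ref{lem:zeros} does not carry over. It would be interesting to know how much accuracy a well-chosen delay can add.

\end{document}
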